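# A short proof of the convergence rates of inexact FISTA under deterministic and stochastic noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Barrio, Jiang and Cheng gave convergence rates for FISTA when its subproblems are solved up to an error in function value, bounded either deterministically or in expectation. We give a short, self-contained proof. One application of the triangle inequality shows that an error $\delta_k$ increases the square root of the usual FISTA energy by at most $t_k\sqrt{2\delta_k}$, where $t_k$ is the momentum parameter. Summing these increments gives all the rates, for both kinds of noise and in a sharper form. The proof needs no subgradients, no auxiliary weights and no lemma of Gronwall type.

## 1 Introduction

Regularized linear inverse problems, such as $\ell_1$-penalized least squares, are instances of the model

$$\min_{x\in\mathbb R^N}\{F(x)=f(x)+g(x)\}.\tag{1.1}$$

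Throughout, $f$ is convex with an $L$-Lipschitz gradient, $g$ is proper, convex and lower semicontinuous, and $F$ has a minimizer $x^*$.

The FISTA algorithm of Beck and Teboulle [2] solves (1.1) at the rate $\mathcal O(1/k^2)$ by minimizing a strongly convex model of $F$ at each step. Often this minimization can only be done approximately. The main theorem of Sun, Barrio, Jiang and Cheng [11, Theorem 1] states that, if the $k$-th model is minimized to accuracy $\varepsilon_k=\mathcal O(1/k^\alpha)$, then

$$F(x^k)-\min F=\begin{cases}\mathcal O(1/k^2),&\alpha>4,\\ \mathcal O(\ln^3k/k^2),&\alpha=4,\\ \mathcal O(1/k^{\alpha/2-1}),&2<\alpha<4.\end{cases}\tag{1.2}$$

Their Theorem 2 is the same statement in expectation.

We give a new proof with three features: –1– the error is handled by a single triangle inequality (Lemma 2), after which the argument telescopes as it does for exact FISTA; –2– one estimate (Lemma 3) covers the three ranges of $\alpha$ and both kinds of noise; –3– the last two rates in (1.2) become $\ln^2k/k^2$ and $1/k^{\alpha-2}$. The contribution is the proof: for deterministic errors and a slightly different momentum, the sharper rates already follow from Schmidt, Le Roux and Bach [10, Proposition 2].

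Section 2 reviews the earlier proofs and fixes the setting. Section 3 proves the rates, Section 4 applies them to the catalyst algorithm, and Section 5 concludes.

## 2 FISTA algorithm and preliminaries

The model that FISTA minimizes at a point $y$ is

$$Q_r(z,y):=\langle z-y,\nabla f(y)\rangle+\frac r2\|z-y\|_2^2+g(z).\tag{2.1}$$

The definition in [11] is printed with $\nabla f(z)$ in place of $\nabla f(y)$. We read this as a misprint: the strong convexity asserted there, the optimality condition (3.14) and the implemented scheme (5.2) of that paper all correspond to (2.1).

Earlier analyses of errors in the value of $Q_r$ follow two routes. In [10], an approximate minimizer is described by an $\varepsilon$-subgradient and a residual vector. The resulting bound on the energy involves the unknown energies themselves, and a discrete Bihari–LaSalle lemma is used to solve it. Aujol and Dossal [1] and, recently, Salzo [9] also take this route. These works allow gradient errors too, which we do not consider.

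The second route splits the error term by Young's inequality with a free weight at each step. This gives a multiplicative recursion, which is unrolled before the weights are chosen. It is used in [11], by Lin, Mairal and Harchaoui [6], and by Kulunchakov and Mairal [4] for errors in expectation. The arguments of [4, 6] are the closest to ours, and we follow them in working directly with the quadratic growth of the model.

We also borrow the energy from [2], and the comparison point in Lemma 3 from the standard proofs for exact methods [3, 12]. Comparing an inexact step with an exact one by the triangle inequality goes back at least to Rockafellar [8], who applied it to the distance to a solution. Estimating the square root of an energy is a classical device for differential equations; see [13, Theorem 1] for a recent use on Nesterov's dynamics.

### 2.1 Inexact FISTA algorithm

We keep the indexing of [11].

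**Input:** a point $x^1\in\mathbb R^N$ and a constant $r>0$ with $r\ge L$.

**Step 0:** set $y^1=x^1$, $t_0=1$, and $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$ for $k\ge1$.

**Step $k\ge1$:** compute an approximate minimizer $x^{k+1}$ of $Q_r(\cdot,y^k)$, and set

$$y^{k+1}=x^{k+1}+\frac{t_k-1}{t_{k+1}}\,(x^{k+1}-x^k).\tag{2.2}$$

The error made at step $k$ is

$$\delta_k:=Q_r(x^{k+1},y^k)-\min_zQ_r(z,y^k)\ge0.$$

It is controlled by a given number $\varepsilon_k$ through one of two rules:

1. $\mathcal R_d$: $\delta_k\le\varepsilon_k$.
2. $\mathcal R_s$: the iterates after $x^1$ are random, and $\mathbb E\,\delta_k\le\varepsilon_k$.

The hypotheses of [11] are slightly stronger. That paper takes $r>L$, and its stochastic rule bounds a conditional expectation of $\delta_k$ by $\varepsilon_k$, which implies $\mathcal R_s$.

**Lemma 1.** *For $k\ge1$, we have $t_k^2-t_k=t_{k-1}^2$ and $1+k/2\le t_k\le1+k$.*

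*Proof.* The identity follows from $(2t_k-1)^2=1+4t_{k-1}^2$. Since $2t\le\sqrt{1+4t^2}\le2t+1$ for $t\ge0$, each increment $t_k-t_{k-1}$ lies in $[\frac12,1]$. □

### 2.2 Preliminaries

Adding a constant to $f$ does not change the algorithm, so we assume $\min F=0$. We also rescale the Euclidean norm by writing

$$\|w\|^2:=\frac r2\|w\|_2^2.$$

Fix $y$ and let $M(z):=f(y)+Q_r(z,y)$. We need two textbook facts about $M$.

First, convexity and the Lipschitz gradient [7, Lemma 1.2.3] give
$0\le f(z)-f(y)-\langle z-y,\nabla f(y)\rangle\le\frac L2\|z-y\|_2^2$. Since $L\le r$,

$$0\le F(z)\le M(z)\le F(z)+\|z-y\|^2\qquad\text{for all }z.\tag{2.3}$$

Second, $M$ is proper, lower semicontinuous and $r$-strongly convex for $\|\cdot\|_2$. It therefore attains its minimum $m$ at a point $p$, and

$$m+\|z-p\|^2\le M(z)\qquad\text{for all }z.\tag{2.4}$$

Indeed, for $0<\theta<1$ we have $m\le M(p+\theta(z-p))\le(1-\theta)m+\theta M(z)-\theta(1-\theta)\|z-p\|^2$. Subtract $(1-\theta)m$, divide by $\theta$ and let $\theta\to0$.

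## 3 Convergence rates of the inexact FISTA algorithm

### 3.1 Deterministic noise

An exact step from $y$ to $x$ satisfies the classical inequality $F(x)+\|x-u\|^2\le F(u)+\|y-u\|^2$ for every $u$. Once square roots are taken, an error in the step costs only an additive term that does not depend on $u$.

**Lemma 2.** *Let $y\in\mathbb R^N$, $x,u\in\operatorname{dom}g$, and $\delta=Q_r(x,y)-\min_zQ_r(z,y)$. Then*

$$\sqrt{F(x)+\|x-u\|^2}\le\sqrt{F(u)+\|y-u\|^2}+\sqrt{2\delta}.\tag{3.1}$$

*Proof.* By (2.3), $m\ge0$ and $F(x)\le M(x)=m+\delta\le(\sqrt m+\sqrt\delta)^2$. The triangle inequality for the vectors $(\sqrt m,\,p-u)$ and $(\sqrt\delta,\,x-p)$ of $\mathbb R\times\mathbb R^N$ therefore gives

$$\sqrt{F(x)+\|x-u\|^2}\le\sqrt{m+\|p-u\|^2}+\sqrt{\delta+\|x-p\|^2}.$$

By (2.4) and (2.3), $m+\|p-u\|^2\le M(u)\le F(u)+\|y-u\|^2$. By (2.4) again, $\|x-p\|^2\le M(x)-m=\delta$. □

**Lemma 3.** *There is a finite constant $C$, depending only on $F$, $r$, $x^1$ and $x^*$, such that every run of the algorithm with finite errors satisfies*

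$$t_k\sqrt{F(x^{k+1})}\le C+\sum_{i=1}^kt_i\sqrt{2\delta_i}\qquad(k\ge1).\tag{3.2}$$

*Proof.* Define the comparison point and the energy by

$$u^k:=\Big(1-\frac1{t_k}\Big)x^k+\frac1{t_k}x^*,\qquad E_k:=t_k^2\big(F(x^{k+1})+\|x^{k+1}-u^k\|^2\big).$$

Let $k\ge2$. Convexity of $F$ and Lemma 1 give

$$t_k^2F(u^k)\le(t_k^2-t_k)F(x^k)=t_{k-1}^2F(x^k),$$

and (2.2) gives

$$t_k(y^k-u^k)=x^k+(t_{k-1}-1)(x^k-x^{k-1})-x^*=t_{k-1}(x^k-u^{k-1}).$$

Hence (3.1) at $(x,y,u)=(x^{k+1},y^k,u^k)$, multiplied by $t_k$, yields

$$\sqrt{E_k}\le\sqrt{E_{k-1}}+t_k\sqrt{2\delta_k}.\tag{3.3}$$

Suppose $x^1\in\operatorname{dom}g$. Since $t_1^2F(u^1)\le F(x^1)$ and $t_1(y^1-u^1)=x^1-x^*$, inequality (3.3) also holds for $k=1$, with $E_0:=F(x^1)+\|x^1-x^*\|^2$. Summing (3.3) gives (3.2) with $C=\sqrt{E_0}$.

If $x^1\notin\operatorname{dom}g$, only $E_0$ changes. Write $t_1(x^2-u^1)=t_1(x^2-x^*)-(t_1-1)(x^1-x^*)$. The triangle inequality and (3.1) at $(x^2,x^1,x^*)$ then give (3.3) for $k=1$ with $\sqrt{E_0}:=(2t_1-1)\|x^1-x^*\|$. □

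**Theorem 1.** *Let $r>0$, $r\ge L$ and $\varepsilon_k=\mathcal O(1/k^\alpha)$. Under the rule $\mathcal R_d$,*

$$F(x^k)-\min F=\begin{cases}\mathcal O(1/k^2),&\alpha>4,\\ \mathcal O(\ln^2k/k^2),&\alpha=4,\\ \mathcal O(1/k^{\alpha-2}),&2<\alpha<4.\end{cases}\tag{3.4}$$

*In particular, (1.2) holds.*

*Proof.* By Lemmas 1 and 3,

$$F(x^{k+1})\le\frac4{(k+2)^2}\Big(C+\sum_{i=1}^k(i+1)\sqrt{2\varepsilon_i}\Big)^2.\tag{3.5}$$

The terms of the sum are $\mathcal O(i^{1-\alpha/2})$. In the three cases the sum is thus $\mathcal O(1)$, $\mathcal O(\ln k)$ and $\mathcal O(k^{2-\alpha/2})$, which proves (3.4). This implies (1.2), because $\alpha-2>\alpha/2-1$ when $\alpha>2$. □

The saving over the earlier proofs comes from never expanding a squared distance. That expansion produces an inner product between the error and a vector of unknown length. Controlling it takes the Bihari–LaSalle lemma on the first route (see [9, Fact 2.3 and Lemma 3.4]), and the weights and their products on the second (see [11, Lemmas 4 and 8], followed by a separate choice of weights for each range of $\alpha$). Lemma 2 instead treats the square root of the function value as one more Euclidean coordinate. The error is then a displacement of length at most $\sqrt{2\delta}$, and the recursion (3.3) only has to be summed.

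### 3.2 Stochastic noise

Lemma 3 holds for each run separately, so no new recursion is needed.

**Theorem 2.** *Let $r>0$, $r\ge L$ and $\varepsilon_k=\mathcal O(1/k^\alpha)$. Under the rule $\mathcal R_s$, the rates (3.4), and hence (1.2), hold for $\mathbb E\big(F(x^k)-\min F\big)$.*

*Proof.* The errors are almost surely finite, so (3.2) holds almost surely. The triangle inequality in $L^2$ gives

$$t_k\sqrt{\mathbb E\,F(x^{k+1})}\le C+\sum_{i=1}^kt_i\sqrt{2\,\mathbb E\,\delta_i}.$$

Thus $\mathbb E\,F(x^{k+1})$ is at most the right-hand side of (3.5), which was estimated above. □

No independence between the errors is used. For comparison, the bound in expectation of [4, Proposition 4] contains the term $\gamma^{-1}\sum_{j\le k}(j+1)^{3+\gamma}\varepsilon_j$, with a free parameter $\gamma\in(0,1]$. It also gives the rates (1.2) once $\gamma$ is tuned. For $2<\alpha<4$, optimizing $\gamma$ leaves an extra factor $\ln k$ relative to Theorem 2.

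## 4 Connection with the catalyst algorithm

Let $G$ be a proper, convex, lower semicontinuous function with a minimizer, such as a regularized finite sum. The catalyst algorithm [5], in the form studied in [11], takes for $x^{k+1}$ an approximate minimizer of

$$H_k(z):=G(z)+\frac r2\|z-y^k\|_2^2$$

and then extrapolates by (2.2). The next statement contains Theorems 3 and 4 of [11], and uses the same reduction.

**Theorem 3.** *Let $r>0$ and $\varepsilon_k=\mathcal O(1/k^\alpha)$. If $H_k(x^{k+1})-\min H_k\le\varepsilon_k$ for all $k$, then $G(x^k)-\min G$ obeys the rates (3.4). If the error bounds hold in expectation, so do the rates.*

*Proof.* With $f=0$, $g=G$ and $L=0$, we have $Q_r(\cdot,y^k)=H_k$. Apply Theorems 1 and 2. □

## 5 Conclusion

All four convergence theorems of [11] follow from the one-step inequality (3.1) and the usual telescoping argument for FISTA. Beyond the analysis of the exact method, the rates under deterministic noise rest on the triangle inequality in $\mathbb R^{N+1}$, and the passage to stochastic noise on the triangle inequality in $L^2$.
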